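# Private Linear Transformation: Individual Privacy under Correlated Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Linear Transformation with individual privacy, a user retrieves $L$ linear combinations of $D$ out of $K$ messages. The query must leave unchanged the probability that any given message is involved. Existing capacity bounds assume that the set of involved messages is uniformly distributed. We allow its elements to be correlated. A prior has *slack* $N$ if this set is a uniformly random $D$-subset of an arbitrarily distributed pool of $D+N$ indices. Consider uniformly random MDS coefficients and $D+N\le K/4$. We show that the worst-case reciprocal capacity, over priors with slack $N$ and equal marginals, is
$$\min\Big\{\frac KL,\ \frac{KD}{d^2}+\frac{KD}{(D+N)\sqrt d}\Big\},\qquad d=\min\{D,N\},$$
up to a factor $O(\log^4K)$. The exception is the range where both $D<N<D^{3/2}$ and $L>\sqrt D$, in which our bounds do not match. For $L=1$, and up to the same factor, the cost is $K$ for $N\le\sqrt D$, is $K/\sqrt D$ at $N=D$, and falls to $K/D$ at $N=D^{3/2}$. The converse holds over every field. The scheme is exactly private, and uses large fields and variable-length answers.

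## I. Introduction

This paper concerns single-server Private Linear Transformation with individual privacy (IPLT), introduced by Esmati, Heidarzadeh and Sprintson [1], [2]. A server holds $K$ messages, and a user needs $L$ linear combinations of $D$ of them. The indices of these $D$ messages form the support of the demand. For each index, the query must reveal nothing about whether that index is in the support. The cost of a protocol is its download divided by the size of the demand.

The appeal of individual privacy is its low cost. If the support is uniform and $D\mid K$, the optimal cost is $K/D$ [1]. Hiding the entire support, which is called joint privacy, costs $(K-D+L)/L$ [3].

The motivating application in [1] is dimensionality reduction on selected attributes of a dataset. There, uniformity is a strong assumption, since attributes that serve the same task tend to be selected together. The protocol of [1] hides the true support among randomly formed groups of messages, and a server that knows which attributes belong together can recognize the true group. Independent decoys drawn from the prior do not solve the problem, because they protect each index only approximately.

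Individual privacy was introduced for retrieval in [4] and extended to one linear combination in [5], again with uniform priors. Nonuniform priors have been considered for retrieving a single message, with side information in [6] and with a latent attribute to protect in [7]. The closest work on general priors is that of Rassouli, Rosas and Gündüz [8]. They study disclosures that are independent of each coordinate of a random vector, and they describe them as decompositions of the prior into distributions with the same marginals. We use this viewpoint. Their general bound allows about $K$ atoms in each component, which here gives no saving over downloading the dataset.

We ask two questions. (i) Does individual privacy remain cheaper than joint privacy when the selected indices are correlated? (ii) How much randomness must the selection contain for a cost near $K/D$ to be possible?

### A. Main Contributions

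We measure the randomness of a prior by its slack $N$. The user's task determines a pool of $D+N$ suitable attributes, in an arbitrary way, and the support is drawn uniformly from that pool. Every prior has slack $0$, and the uniform prior has every slack up to $K-D$.

For $D+N\le K/4$, we determine the worst-case cost over priors with slack $N$ and equal marginals, up to a factor $O(\log^4K)$. For $L=1$ it is as follows.

| Slack | Worst-case cost |
|---|---|
| $N\le D^{1/2}$ | $K$ |
| $D^{1/2}\le N\le D^{2/3}$ | $KD/N^2$ |
| $D^{2/3}\le N\le D$ | $K/\sqrt N$ |
| $D\le N\le D^{3/2}$ | $K\sqrt D/N$ |
| $N\ge D^{3/2}$ | $K/D$ |

For general $L$, each entry is capped at $K/L$. The converse for the fourth row requires $L\le\sqrt D$.

Thus correlations alone can make individual privacy as expensive as joint privacy, even when all messages are equally popular. On the other hand, slack $D^{3/2}$ brings the cost down to $O((K/D)\log^4K)$ for every pool distribution with equal marginals. Our scheme also applies to unequal marginals.

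The converse rests on an explicit prior built from a Hadamard matrix. The scheme first reduces the pool distribution to a few pools, which slightly distorts the marginals. It then cancels the distortion exactly, by biasing the choice of support inside the pools of an independent second sample. Each bias has a spherical Gaussian law, so on average the prior is unchanged.

The reduction is a random walk of the kind used in discrepancy theory [9], [10], with a covariance matrix of the form appearing in [11]. The Gaussian biases come from an observation of Maurey recorded by Eldan and Lehec [12].

## II. Problem Setup

Logarithms are to base $2$, and implied constants are absolute. We write $[n]=\{1,\dots,n\}$, $1_S$ for an indicator vector, and $\|\cdot\|$ for the operator norm.

Let $\mathbb F_q$ be an extension of a finite field $\mathbb F_p$, let $\theta=\log q$, and let $L\le D\le K$ with $K\ge2$. The server holds a uniform vector $X\in\mathbb F_q^K$. The user wants $VX_W$. The support $W$ is a $D$-subset of $[K]$ with law $\mu$, called the *prior*. The matrix $V$ is uniform on the set $\mathscr V$ of $L\times D$ MDS matrices over $\mathbb F_p$, that is, matrices in which every $L$ columns are independent. The variables $W,V,X$ are independent, and both parties know $\mu$.

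The query $Q$ is a randomized function of $(W,V)$, and the answer $A$ is a function of $(Q,X)$. A protocol must satisfy the *recoverability condition* $H(VX_W\mid A,Q,W,V)=0$ and the *individual privacy condition*
$$\Pr(i\in W\mid Q)=\Pr(i\in W)\qquad\text{for all } i\in[K].$$
Its rate is $L\theta/H(A)$, and its *cost* is the reciprocal of the rate. Following [2], the capacity $C(\mu)$ is the supremum of the rates over all protocols and fields. The prior is the only change from the model of [1], [2].

The *marginals* of a finite measure $\eta$ on subsets are the numbers $\eta\{W:i\in W\}$. A prior is *balanced* if all its marginals equal $D/K$.

For $0\le N\le K-D$, put
$$T=D+N,\qquad d=\min\{D,N\}.$$
The prior has *slack* $N$ if there is a random $T$-subset $P$ of $[K]$, the *pool*, such that $W$ is a uniform $D$-subset of $P$ given $P$. The user need not know $P$. For example, take any random $D$-set, add $N$ uniformly chosen indices, and then delete $N$ uniformly chosen elements. The result has slack $N$.

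We wish to determine
$$C_N=\inf\{C(\mu):\mu\text{ is balanced and has slack }N\}.$$

## III. A Sufficient Condition for IPLT Protocols

The *rank* of a family of sets is the least $r$ with the following property. Over every sufficiently large finite field, some linear code of dimension at most $r$ contains, for each member of the family, a codeword with exactly that support. Rank is subadditive under unions of families. It is at most $K$, and at most the number of members. The rank $\operatorname{rk}\eta$ of a measure is the rank of the family of sets with positive mass.

**Lemma 1.** *Let $\eta$ be a random probability distribution on $D$-sets that almost surely has the marginals of $\mu$. If $\mathbb E\eta=\mu$, then $1/C(\mu)\le\mathbb E\operatorname{rk}\eta$.*

*Proof.* Let $\mathcal F$ be the family of sets with positive $\eta$-mass, and draw $W$ from $\eta$. Then $W\sim\mu$ and $\Pr(i\in W\mid\mathcal F)=\Pr(i\in W)$. For each possible $\mathcal F$, fix a basis $b_1,\dots,b_r$ of a code attaining its rank.

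The user draws $\mathcal F$ from its conditional law given $W$, and selects a codeword $c$ with support $W$. With probability $|\mathscr V|p^{-LD}$, the user forms an $L\times K$ matrix $M$. Its columns in $W$ are $V\operatorname{diag}(c_W)^{-1}$, and its other columns are independent and uniform.

If $M$ has been formed and is MDS, the query is $(\mathcal F,M)$. The answer consists of the vectors $M\operatorname{diag}(b_k)X$ for $k\in[r]$, which determine $M\operatorname{diag}(c)X=VX_W$. Otherwise the user requests all of $X$.

Given $(W,\mathcal F)$, each MDS matrix $M$ is sent with probability exactly $p^{-LK}$. Hence the matrix sent, or the fact that none is sent, is independent of $(W,\mathcal F)$. This proves privacy.

As $p\to\infty$, a uniform $L\times K$ matrix is MDS with probability tending to one. The length of the answer has bounded entropy, while $\theta\to\infty$. So the cost is at most $\mathbb E\operatorname{rk}\eta+o(1)$. ∎

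The next lemma supplies families of small rank.

**Lemma 2.**

*(a) Let $x\in[\frac1{16},\frac{15}{16}]^S$ have integer sum $e$. Some distribution on $e$-subsets of $S$ has marginals $x$ and rank $O(\log|S|)$.*

*(b) Let $S_1,\dots,S_h$ partition $P$, and let $\mathcal F_a$ be a family of nonempty subsets of $S_a$ of rank at most $r$. Then the family $\{F\cup(P\setminus S_a):a\in[h],\,F\in\mathcal F_a\}$ has rank at most $r+1$.*

*Proof.* (a) Let $n=|S|$, so $n/16\le e\le n-1$. Choose $(e+1)$-sets $Y_1,\dots,Y_{16}$, not necessarily distinct, that cover $S$ and share a point. Let $\bar x$ be the marginals of $Y_a\setminus\{i\}$ for uniform $a$ and uniform $i\in Y_a$. These sets have rank at most $32$, by a two-dimensional Reed–Solomon code on each $Y_a$. Write $x=\frac1{32}\bar x+\frac{31}{32}x'$. Then $x'\in[\frac1{32},\frac{31}{32}]^S$ and $x'$ has sum $e$.

Obtain $x^{(k)}$ by rounding each entry of $x'$ up or down to a multiple of $2^{-k-7}$, preserving the sum. For $k\ge1$ put
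$$u^{(k)}=x^{(0)}+2^k\big(x^{(k)}-x^{(k-1)}\big).$$
This vector has sum $e$, and its entries are multiples of $1/128$ within $1/32$ of those of $x'$. Hence they lie in $[0,1]$. Any such vector $u$, including $x^{(0)}$, is the average of the indicators of $128$ sets of size $e$. To see this, list each $i$ consecutively $128u_i$ times and deal the list cyclically into $128$ sets. Since
$$x^{(\ell)}=2^{-\ell}x^{(0)}+\sum_{k=1}^{\ell}2^{-k}u^{(k)},$$
we obtain a distribution with marginals $\frac1{32}\bar x+\frac{31}{32}x^{(\ell)}$ and rank at most $32+128(\ell+1)$.

Take $\ell=\lceil2\log n\rceil+2$. The remaining error $f=\frac{31}{32}(x'-x^{(\ell)})$ has sum zero and $|f|_1\le1/(512n)$. Using the common point, write $f=\sum_af_a$, where $f_a$ is supported on $Y_a$, has sum zero, and satisfies $|f_a|_\infty\le|f|_1$. The set $Y_a\setminus\{i\}$ receives weight at least $1/(512n)$ from the pair $(a,i)$. Subtract $f_a(i)$ from this weight. The total mass is unchanged, and the marginals increase by $f$.

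(b) For each $a$, take a matrix $B_a$ with $r+1$ rows, one of them all ones, whose row space realizes $\mathcal F_a$ on $S_a$. Choose independent uniform invertible matrices $R_a$, and consider the code generated by $B=[R_1B_1,\dots,R_hB_h]$.

If $v^{\mathsf T}B_a$ has support $F$, then $v^{\mathsf T}R_a^{-1}B$ has support $F$ within $S_a$. Each entry outside $S_a$ vanishes with probability at most $1/p$, because $v$ and all columns are nonzero. For large $p$, a union bound completes the proof. ∎

## IV. Main Results

Define
$$\Psi=\frac D{d^2}+\frac{D}{T\sqrt d},\qquad \Phi=\min\Big\{\frac KL,\,K\Psi\Big\},$$
where $1/0=\infty$.

**Theorem 1.** *There is an absolute constant $c$ such that:*

*(a) $1/C_N\le c\,\Phi\log^4K$ for all $K,D,L,N$.*

*(b) $1/C_N\ge\Phi/c$, provided that $T\le K/4$ and at least one of $N\le D$, $N\ge D^{3/2}$ and $L\le\sqrt D$ holds.*

Part (b) is proved in Section V. Part (a) follows from the next theorem with $K_*=K$, since downloading everything costs $K/L$. That theorem is proved in Section VI.

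**Theorem 2.** *If $\mu$ has slack $N\ge1$ and all its marginals are at least $D/K_*$, then*
$$1/C(\mu)=O(K_*\Psi\log^4K).$$

**Remark 1.** Let $T\le K/4$. The uniform prior has every slack, so by [3] the worst-case cost of joint privacy is $\Theta(K/L)$ for each $N$. For $N\le D$, the quantity $\Phi$ is of smaller order than $K/L$ exactly when $N$ is of larger order than $\max\{\sqrt{DL},L^2\}$. In that range, and up to logarithmic factors, this is the slack needed to guarantee a benefit from individual privacy.

**Remark 2.** The theorems concern exact privacy. The scheme requires knowledge of the prior and a sufficiently large field. We make no claim about its running time or upload cost. It remains open to remove the logarithmic factor, and to determine $C_N$ when $D<N<D^{3/2}$ and $L>\sqrt D$.

## V. Proof of Converse

**Lemma 3.** *Let $T\le K/4$ and*
$$m_*=\min\Big\{\frac{D}{100L},\ \max\Big\{\frac{T^2}{25N^2},\frac{D}{20\sqrt d}\Big\}\Big\}.$$
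*There is a balanced prior with slack $N$ for which every protocol, over every field, costs at least $\max\{K/D,\ Km_*/(32T)\}$.*

*Proof.* By [1, Lemma 2], the uniform prior costs at least $\lfloor K/D\rfloor+\min\{1,(K\bmod D)/L\}\ge K/D$. We may therefore assume that the second term of the maximum is the larger, which implies $m_*\ge4$. Let $m$ be the largest power of two not exceeding $m_*$. Put $s=\lceil T/m\rceil$ and $n=T-s$. Since $T\ge100m$, we have $n\ge T/2\ge m$.

*The prior.* A *block* consists of $n$ pairs $\{i^+,i^-\}$ and $m$ *tags* $J_1,\dots,J_m$ of size $s$, all disjoint. It has at most $4T$ points. Place $b=\lfloor K/(4T)\rfloor$ disjoint blocks in $[K]$.

Let the columns of the $m\times n$ sign matrix $(\epsilon_{ki})$ run cyclically through the $m-1$ nonconstant columns of the Sylvester–Hadamard matrix. Each block has $m$ pools
$$P_k=J_k\cup\{i^{\epsilon_{ki}}:i\in[n]\}.$$
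Give each of them probability $\beta/m$, where $\beta=2T/K$. So far, each point of a pair is covered with probability $T/K$, and every other point with probability at most $T/K$.

The unused probability is $1-b\beta\ge1/2$. The shortfalls from $T/K$, divided by $1-b\beta$, form a vector in $[0,1]^K$ with sum $T$. Such a vector is a convex combination of indicators of $T$-sets. Use these sets as the remaining pools. They avoid all pairs, and the resulting prior is balanced.

*The posterior on pools.* Fix a protocol and a block. Let $\mathcal B$ be the event that the pool is one of $P_1,\dots,P_m$. Define the following functions of $Q$:
$$\pi_k=\frac{\Pr(P=P_k\mid Q)}{\beta},\qquad \Pi=\sum_k\pi_k,\qquad \Delta=\sum_k\Big|\pi_k-\frac\Pi m\Big|.$$
Note that $\mathbb E\Pi=1$. We will show that $\mathbb E\Delta\le1/5$.

Let $\xi_i$ indicate that $W$ meets pair $i$. Let $\sigma_i=\epsilon_{ki}$ if $P=P_k$, and $\sigma_i=0$ outside $\mathcal B$. Put $\vartheta=D/T$. Privacy of $i^+$ and $i^-$ gives
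$$\mathbb E[\xi_i\mid Q]=\beta\vartheta,\qquad \mathbb E[\sigma_i\xi_i\mid Q]=0.\tag{1}$$
Since $\sum_i\xi_i\le D1_{\mathcal B}$, the first equation implies $\Pi\ge n/T\ge1/2$.

Let $z_i=\beta^{-1}\mathbb E[\sigma_i\mid Q]=\sum_k\pi_k\epsilon_{ki}$. By (1),
$$|z_i|=\beta^{-1}\big|\mathbb E[\sigma_i(1-\xi_i)\mid Q]\big|\le\Pi-\vartheta.$$
Orthogonality gives $\sum_{i<m}z_i^2=m\sum_k(\pi_k-\Pi/m)^2$. Hence $\Delta\le\sqrt m\,(\Pi-\vartheta)$, and
$$\mathbb E\Delta\le\sqrt m\,N/T.\tag{2}$$

For a second bound, let $r=\lfloor n/(m-1)\rfloor$, so that $rm\ge T/4$. Put
$$F_k=\sum_{i\le r(m-1)}\epsilon_{ki}\sigma_i(\vartheta-\xi_i).$$
By (1) and orthogonality,
$$\beta^{-1}\mathbb E[F_k\mid Q]=\vartheta\sum_{i\le r(m-1)}\epsilon_{ki}z_i=\vartheta rm\Big(\pi_k-\frac\Pi m\Big).$$
The indicator of a uniform $D$-subset of a $T$-set has a covariance matrix of norm $\vartheta(1-\vartheta)T/(T-1)$. So, given any pool of the block, $F_k$ has mean zero and variance at most $DN/T\le d$. Also $F_k=0$ outside $\mathcal B$. Thus $\mathbb E|F_k|\le\beta\sqrt d$, and
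$$\mathbb E\Delta\le4m\sqrt d/D.\tag{3}$$
By the choice of $m$, one of (2) and (3) gives $\mathbb E\Delta\le1/5$.

*The download.* Call $P_k$ *visible* for $Q$ if $\Pr(P=P_k,\ |W\cap J_k|\ge L\mid Q)>0$. Given $P=P_k$, the size of $W\cap J_k$ has mean at least $D/m\ge100L$, and its variance is at most its mean. By Chebyshev's inequality, it is below $L$ with probability at most $1/98$.

Let $I$ be the set of indices of invisible pools. It follows that $\mathbb E\sum_{k\in I}\pi_k\le1/98$. Since
$$\frac{|I|}{2m}\le\frac{|I|\,\Pi}{m}\le\Delta+\sum_{k\in I}\pi_k,$$
we get $\mathbb E|I|\le m/2$. Over all blocks, at least $bm/2$ pools are visible on average.

Fix a query. For each visible pool $P_k$, choose $(W,V)$ of positive posterior probability with $W\subseteq P_k$ and $|W\cap J_k|\ge L$. Since $X$ is independent of $(W,V,Q)$, each chosen demand is a function of the answer to this query.

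We finish as in the converse of [1]. Each chosen $V$ has rank $L$ on its own tag, and no other chosen support meets that tag. All the chosen linear combinations are therefore independent. Hence
$$H(A)\ge H(A\mid Q)\ge L\theta\,\frac{bm}{2}\ge L\theta\,\frac{Km_*}{32T}.\qquad∎$$

*Proof of Theorem 1(b).* We apply Lemma 3 in each of the three cases.

- If $N\le D$, then $d=N$ and $D\le T\le2D$, so $Km_*/T=\Omega(\Phi)$.
- If $N>D$ and $L\le\sqrt D$, then $m_*\ge\sqrt D/100$, while $K\Psi=K/D+K\sqrt D/T$.
- If $N\ge D^{3/2}$, then $K\Psi\le2K/D$. ∎

## VI. Achievability Scheme

We construct a random distribution $\eta$ to which Lemma 1 applies. For a continuous vector martingale $g$, we write $\langle g\rangle$ for its total quadratic covariation matrix. Without a time argument, $g$ also denotes the terminal value. We use two known facts.

**Fact A** (Maurey; see [12, proof of Proposition 9]). *Let $g$ be a continuous martingale started at $0$, with $\langle g\rangle\preceq\tau I$ almost surely. Let $Z$ be an independent standard Gaussian vector. Then each of the two vectors $g\pm(\tau I-\langle g\rangle)^{1/2}Z$ has law $\mathcal N(0,\tau I)$.*

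**Fact B.** *Let $\Gamma$ be a positive semidefinite matrix of order at most $K$, with diagonal entries at most $R$. Let $S$ contain each index independently with probability $1/h$. With probability at least $1-K^{-11}$,*
$$\|\Gamma_{SS}\|\le6\|\Gamma\|/h+12R\log K.$$

To obtain Fact B, write $\Gamma$ as the Gram matrix of vectors $b_i$, so that $\|\Gamma_{SS}\|=\|\sum_{i\in S}b_ib_i^{\mathsf T}\|$. By the matrix Chernoff bound [13, Theorem 1.1], this exceeds any $z\ge6\|\Gamma\|/h$ with probability at most $K2^{-z/R}$.

Let $c_1$ be a sufficiently large absolute constant, and put
$$t=c_1K_*\Psi\log^3K,\qquad h=\max\Big\{1,\Big\lfloor\frac T{4d}\Big\rfloor\Big\},\qquad\tau=\frac1{400\log K}.$$
If $t>K$, downloading everything proves Theorem 2. So assume $t\le K$. Since $K_*\ge K$ and $\Psi\ge1/d$, we then have $K\ge d\ge c_1\log^3K$.

Let the possible pools be $P_j$, with probabilities $\nu_j$, and let $\lambda_i=\Pr(i\in P)\ge T/K_*$. Define $a_j\in\mathbb R^K$ by $a_j(i)=1_{P_j}(i)/\lambda_i$. Then
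$$\sum_j\nu_ja_j=\mathbf 1,\qquad |a_j|_2^2\le\rho^2:=K_*^2/T.$$

There are two cases: (i) $N\le D$, and (ii) $N>D$. We describe a support $W$ inside a pool $P$ by a $d$-set $Y$. In case (i), $Y=P\setminus W$. In case (ii), $Y=W$.

**Step 1 (reducing the number of pools).** Start from weights $w_j(0)=\nu_j$. A weight is *alive* until it hits zero, and it then stays at zero. Let $B$ be the matrix whose columns are the $a_j$ with live weights. The live weights move as a Brownian motion with covariance rate
$$U=(I+B^{\mathsf T}B/\rho^2)^{-1},$$
which is updated whenever a weight dies. Run this process until time $t^{-2}$. We have
$$U\preceq I,\qquad BUB^{\mathsf T}\preceq\rho^2I,\qquad U_{jj}\ge1/(U^{-1})_{jj}\ge1/2.\tag{4}$$
The weights are martingales, and so is $y(s)=\sum_jw_j(s)a_j-\mathbf 1$.

At the end, split each surviving pool into $\lceil tw_j\rceil$ *copies*, which share its weight equally. Each copy has weight at most $1/t$.

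**Step 2 (forming cells).** Each copy, with pool $P$ and weight $w$, independently produces *cells* $(P,S,u)$. Here $S\subseteq P$ and $u$ is a weight.

*Case (i).* Partition $P$ into $h$ parts by independent uniform labels. Each part $S$ gives a cell $(P,S,w)$.

*Case (ii).* For each $i\in P$, run an independent Brownian motion $\zeta_i$ from $1$ until it reaches $0$ or $h$. Let $S$ consist of the indices whose motions end at $h$, and form the single cell $(P,S,hw)$. During this stage, continue the martingale $y$ by $y_i=\lambda_i^{-1}\sum w\zeta_i-1$, where the sum is over the copies containing $i$.

In both cases, given Step 1, each $S$ contains each point of its pool independently with probability $1/h$. Moreover,
$$\sum_{\text{cells}}u\,1_S(i)=\lambda_i(1+y_i).\tag{5}$$
We call the outcome of Steps 1 and 2 a *sample*.

**Step 3 (cancelling the error).** Take two independent samples $\Sigma$ and $\Sigma'$, with martingales $y$ and $y'$. We describe the treatment of $\Sigma$. The treatment of $\Sigma'$ is the same with the roles exchanged. Put
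$$\gamma_i(s)=-\frac{y'_i(s)}{\max\{1+y_i,\,1/2\}}.$$
For a pool $P$ and $i\in P$, put
$$g_i^P=\begin{cases}\big(\sum_{l\in P}\gamma_l-D\gamma_i\big)/N&\text{in case (i)},\\ \gamma_i&\text{in case (ii)}.\end{cases}\tag{6}$$
Given $\Sigma$, the process $g^P$ is a continuous martingale started at $0$.

For each cell $(P,S,u)$, restrict $g^P$ to $S$, and stop it if the norm of its quadratic covariation reaches $\tau$. Apply Fact A with a fresh $Z$ to get vectors $G^+,G^-\in\mathbb R^S$. Given $\Sigma$, each has law $\mathcal N(0,\tau I)$. If the martingale was not stopped, then
$$(G^++G^-)/2=g^P|_S.\tag{7}$$

**Step 4 (choosing supports).** Suppose that $2d\le|S|\le8d$ and $|G|_\infty\le1/4$. Then the numbers
$$x_i=\frac{d(1+G_i)}{\sum_{l\in S}(1+G_l)},\qquad i\in S,$$
lie in $[3/40,5/6]$ and sum to $d$. Lemma 2(a) gives a law for a $d$-set $Y\subseteq S$ with marginals $x$. In case (ii), apply the lemma to $x$. In case (i), apply it to $\mathbf 1-x$ to get the law of $S\setminus Y$.

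To make this choice commute with permutations of $S$, order $S$ by increasing $G_i$ and make all choices in the lemma by a fixed rule. Ties have probability zero.

Let $\eta_{P,S,G}$ be the resulting law of $W$, multiplied by $\sum_{l\in S}(1+G_l)/T$. Thus
$$\text{total mass}=\frac1T\sum_{l\in S}(1+G_l),\qquad \text{mass of }\{i\in Y\}=\frac dT(1+G_i)\quad(i\in S).\tag{8}$$
If the conditions on $S$ or $G$ fail, let $\eta_{P,S,G}=0$. Finally, summing over the cells of both samples, define
$$\eta^*=\frac14\sum_{\text{cells}}u\,\big(\eta_{P,S,G^+}+\eta_{P,S,G^-}\big).$$

We call the outcome *good* if $|y|_\infty,|y'|_\infty\le1/2$, no martingale is stopped in Step 3, and the conditions of Step 4 hold for all cells and both signs.

**Lemma 4.** *As measures, $\mathbb E\eta^*\le\mu$.*

*Proof.* Condition on one sample and fix one of its cells. The law of $G^\pm$ is invariant under permutations of $S$. So, under the measure $\mathbb E\eta_{P,S,G^\pm}$, all $d$-sets $Y\subseteq S$ have the same mass. The total mass depends only on $|S|$. It is at most $|S|/T$, by (8) and the symmetry $G\mapsto-G$.

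Now condition only on Step 1 of that sample. The law of $S$ is invariant under permutations of $P$, and $\mathbb E|S|=T/h$. Average over the two signs. In either case, the cells of a copy of weight $w$ then contribute in expectation at most $w$ times the uniform distribution on $D$-subsets of its pool. The claim follows because $\mathbb Ew_j=\nu_j$. ∎

**Lemma 5.** *For a good outcome, $\eta^*$ is a probability distribution with the marginals of $\mu$. Its rank is $O(\log K)$ times the number of copies.*

*Proof.* The quantities in (8) are affine in $G$. By (7), averaging them over the two signs replaces $G$ by $g^P|_S$.

In case (ii), a cell of $\Sigma$ therefore contributes $u(D/T)(1+\gamma_i)$ to the marginal of each $i\in S$.

In case (i), consider all cells of one copy together. By (6), $\sum_{i\in P}g_i^P=\sum_{l\in P}\gamma_l$. The marginal of $i\in P$ is the total mass minus the mass of $\{i\in Y\}$, which is
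$$\frac wT\Big(T+\sum_{l\in P}\gamma_l\Big)-\frac wT\Big(N+\sum_{l\in P}\gamma_l-D\gamma_i\Big)=w\frac DT(1+\gamma_i).$$

In both cases, (5) shows that the contribution of $\Sigma$ is
$$\frac DT\lambda_i(1+y_i)(1+\gamma_i)=\frac DT\lambda_i(1+y_i-y_i').$$
The contribution of $\Sigma'$ has $y$ and $y'$ exchanged. Their average is $(D/T)\lambda_i$, the marginal of $\mu$. These marginals sum to $D$, so $\eta^*$ has mass one.

The rank bound follows from Lemma 2(a) in case (ii). In case (i), it follows from Lemma 2(a) together with Lemma 2(b), applied to the parts of each copy. ∎

**Lemma 6.** *A sample has at most $3t$ copies on average. With probability at least $1-2K^{-11}$,*
$$|y|_\infty\le\tfrac12,\qquad\max_i\langle y\rangle_{ii}\le v,\qquad\|\langle y\rangle\|\le\frac{K_*^2}{Tt^2}+v,\tag{9}$$
*where $v=15\lceil12\log K\rceil K_*/(Dt)$.*

*Proof.* By (4), a live weight is a time-changed Brownian motion whose clock runs at rate at least $1/2$. By the reflection principle, a weight of current size $w$ survives a further time $s$ with probability at most $2w/\sqrt s$. So at most $2t$ pools survive on average. Since the expected total weight is one, there are at most $3t$ copies on average. Integrating over $s\le t^{-2}$ shows that the expected remaining lifetime of a weight in Step 1 is at most $4w/t$.

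Fix $i$. We bound the conditional expectation, at any stopping time, of the quadratic variation that $y_i$ has still to accumulate. In Step 1, the bound $U\preceq I$ shows that its rate is at most $\lambda_i^{-2}$ times the number of live pools containing $i$. So Step 1 contributes at most $4(1+y_i)/(\lambda_it)$.

Step 2 contributes only in case (ii). From a time during that step, the contribution is
$$\lambda_i^{-2}\sum w^2\zeta_i(h-\zeta_i)\le\frac{h(1+y_i)}{\lambda_it}.$$
The same bound holds from earlier times because $y_i$ is a martingale. In case (ii) we have $h\le T/D$. In both cases the total is therefore at most $5(1+y_i)K_*/(Dt)$.

Stop $y_i$ when $|y_i|$ reaches $1/2$, and let $v_0=15K_*/(Dt)$. From any stopping time, the stopped process gains a further $v_0$ of quadratic variation with probability at most $1/2$, by Markov's inequality. Iterating, as in Khas'minskii's lemma, its quadratic variation exceeds $v$ with probability at most $K^{-12}$.

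By the exponential martingale inequality, it reaches $\pm1/2$ with quadratic variation at most $v$ with probability at most $2e^{-1/(8v)}$. This is at most $K^{-12}$, since $v=O(1/(c_1\log^2K))$. A union bound over $i$ gives the first two assertions of (9).

For the third, Step 1 contributes at most $\rho^2t^{-2}I$ to $\langle y\rangle$ by (4). Step 2 contributes a diagonal matrix, whose entries are at most $v$. ∎

**Lemma 7.** *The outcome is good with probability at least $1-1/K$.*

*Proof.* By Lemma 6, both samples satisfy (9) except with probability $4K^{-11}$. The expected number of cells is at most $6th\le6K^2$. Condition on Step 1 of $\Sigma$, and fix one of its cells. By symmetry, it suffices to show that each remaining requirement fails for this cell with probability $O(K^{-11})$.

If $h=1$, then $|S|=T\in[2d,8d]$. Otherwise $\mathbb E|S|\in[4d,6d]$, and a Chernoff bound applies because $d\ge c_1\log^3K$. The Gaussian tail bound gives $\Pr(|G^\pm|_\infty>1/4)\le2Ke^{-1/(32\tau)}\le K^{-11}$.

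It remains to rule out stopping. Condition also on $\Sigma'$, and assume that it satisfies (9). The linear map in (6) has operator norm at most $D/d$, and its rows have $\ell_1$-norm at most $3D/d$. Hence
$$\|\langle g^P\rangle\|\le4(D/d)^2\|\langle y'\rangle\|,\qquad\langle g^P\rangle_{ii}\le36(D/d)^2v.$$

In case (i), $y$ does not depend on the partition, so Fact B applies to $\langle g^P\rangle$. In case (ii), we have $\|\langle g^P\rangle_{SS}\|\le4\|\langle y'\rangle_{SS}\|$, and Fact B applies to $\langle y'\rangle_{PP}$. Since $1/h\le8d/T$, in both cases we get, with probability at least $1-K^{-11}$,
$$\|\langle g^P\rangle_{SS}\|=O\Big(\frac{D^2K_*^2}{dT^2t^2}+\frac{DK_*\log^2K}{d^2t}\Big)=O\Big(\frac1{c_1\log K}\Big).$$
The two terms correspond to the two terms of $\Psi$. The bound is below $\tau$ when $c_1$ is large enough. ∎

*Proof of Theorem 2.* Let $\eta=\eta^*$ for good outcomes. For the other outcomes, let $\eta$ be the fixed measure
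$$\frac{\mu-\mathbb E[\eta^*1_{\text{good}}]}{\Pr(\text{not good})}.$$
This measure is nonnegative by Lemma 4. By Lemma 5, it is a probability distribution with the marginals of $\mu$. Thus $\eta$ always has the marginals of $\mu$, and $\mathbb E\eta=\mu$. By Lemmas 5–7,
$$\mathbb E\operatorname{rk}\eta\le O(t\log K)+K\cdot\frac1K=O(K_*\Psi\log^4K).$$
Lemma 1 completes the proof. ∎

## VII. Examples

**Example 1.** Let $K=6$, $D=3$ and $L=1$. The uniform prior has capacity $1/2$ [1]. Consider instead the balanced prior that is uniform on
$$\{1,3,5\},\quad\{2,3,6\},\quad\{1,4,6\},\quad\{2,4,5\}.$$
Any two of these sets share an index that lies in no other. Privacy therefore forces any two posterior probabilities to sum to $1/2$, so all four equal $1/4$. The indices $5,2,4$ act as tags for the first three sets, and the cost is at least $3$.

The four sets are also the supports of the rows of an oriented incidence matrix of the complete graph on four vertices. That matrix has rank $3$. By Lemma 1, the capacity is exactly $1/3$.

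**Example 2.** Let $K=8D$, $N=D\ge25$ and $L=1$, so that the user selects a random half of a pool. Under the uniform prior, individual privacy costs $8$ and joint privacy costs $7D+1$.

By Lemma 3, some balanced prior of this form forces individual privacy to cost at least $\sqrt D/160$. By Theorem 2, no balanced prior of this form forces more than $O(\sqrt D\log^4D)$. Here $h=1$, so every cell is a whole pool. The scheme keeps $O(\sqrt D\log^3D)$ copies on average and downloads $O(\log D)$ linear combinations for each.

## References

[1] N. Esmati, A. Heidarzadeh, and A. Sprintson, "Private linear transformation: The individual privacy case," arXiv:2102.01662, 2021.

[2] A. Heidarzadeh, N. Esmati, and A. Sprintson, "Single-server private linear transformation: The individual privacy case," arXiv:2106.05222, 2021.

[3] A. Heidarzadeh, N. Esmati, and A. Sprintson, "Single-server private linear transformation: The joint privacy case," arXiv:2106.05220, 2021.

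[4] A. Heidarzadeh, S. Kadhe, S. El Rouayheb, and A. Sprintson, "Single-server multi-message individually-private information retrieval with side information," in *Proc. IEEE ISIT*, 2019.

[5] A. Heidarzadeh and A. Sprintson, "Private computation with individual and joint privacy," arXiv:2001.04545, 2020.

[6] A. Gomez-Leos and A. Heidarzadeh, "Single-server private information retrieval with side information under arbitrary popularity profiles," arXiv:2205.06172, 2022.

[7] I. Samy, M. A. Attia, R. Tandon, and L. Lazos, "Latent-variable private information retrieval," arXiv:2001.05998, 2020.

[8] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[9] N. Bansal, "Constructive algorithms for discrepancy minimization," in *Proc. IEEE FOCS*, 2010.

[10] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

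[11] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang, "Balancing covariates in randomized experiments with the Gram–Schmidt walk design," *J. Amer. Statist. Assoc.*, vol. 119, 2024.

[12] R. Eldan and J. Lehec, "Bounding the norm of a log-concave vector via thin-shell estimates," arXiv:1306.3696, 2013.

[13] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
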